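# Distribution-free rates of convergence for regression estimation in the essential supremum norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe an independent and identically distributed sample of a random vector $(X,Y)$ with $\mathbf EY^2<\infty$, whose regression function belongs to a given class of bounded Borel functions. We ask when this function can be estimated in the essential supremum norm at a rate, in probability, which is the same for all distributions of $X$. Constants may depend on the distribution. Such a rate exists if and only if, on every sequence of points, each member of the class is recovered from finitely many of its values by one of countably many Borel maps with a common modulus of continuity. The rate $n^{-1/2}$ is attainable if and only if these maps can be chosen Lipschitz. Hölder maps of order $\alpha<1$ give the rate $(\log n/n)^{\alpha/2}$, and in general the logarithm is needed. As consequences, neural networks of unknown size with an analytic activation function on a bounded domain admit the rate $n^{-1/2}$. No rate exists for networks with two rectified linear units on the unit square, or for any infinite-dimensional convex class which is closed under uniform convergence.

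*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Essential supremum norm, distribution-free rate of convergence, individual rates, neural networks, sample compression.

## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set and let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a random vector in $\mathcal X\times\mathbb R$. Write $\mu$ for the distribution of the design variable $X$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. We measure the error of an estimate $m_n(x)=m_n(x,\mathcal D_n)$, based on $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$, by

$$\|m_n-m\|_\mu:=\inf\{t: |m_n(x)-m(x)|\le t\text{ for }\mu\text{-almost all }x\}.$$

This norm controls the plug-in estimate of the essential supremum of $m$. It also controls the prediction error under every new design which is absolutely continuous with respect to $\mu$.

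Kohler, Krzyżak and Walk (2011) estimated the essential supremum of an essentially bounded $m$ strongly consistently for every design, assuming $\mathbf E\{|Y|\log_+|Y|\}<\infty$. Under the same moment condition they extended a theorem of Devroye (1978): if $m$ is continuous and ties have probability zero, a nearest neighbor estimate converges uniformly on compact parts of the support of $\mu$. These results allow $\mu$ to be arbitrarily thin in places, but they give no rate.

Rates in the supremum norm can be found, e.g., in Stone (1982), Einmahl and Mason (2005), Gaïffas (2007), Imaizumi (2023) and Bettinger, Portier and Saumard (2025). They rest on lower bounds for the mass which the design puts on small sets. For the $L_2$ error no such bounds are needed, cf. Györfi et al. (2002), Chapter 4. It is therefore natural to ask which assumptions on $m$ alone give a rate in the essential supremum norm.

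Let $\mathcal F$ be a class of bounded Borel functions on $\mathcal X$. We call a sequence $0<r_n\to0$ an *attainable rate* for $\mathcal F$ if there are Borel measurable estimates $m_n$ such that

$$\|m_n-m\|_\mu=O_{\mathbf P}(r_n)\tag{1}$$

for **all** distributions of $(X,Y)$ with $m\in\mathcal F$ and $\mathbf EY^2<\infty$. The constants in (1) may depend on the distribution. Such individual rates were studied for integrated losses by Antos, Györfi and Kohler (2000). For classification they were characterized by Bousquet et al. (2021) and Hanneke and Moran (2026). We know of no earlier characterization for the supremum norm.

In this paper we determine all classes $\mathcal F$ which have an attainable rate, and all classes for which $n^{-1/2}$ is attainable. No convexity, compactness or parametrization of $\mathcal F$ is assumed. The criterion is deterministic: on every sequence of points, each $f\in\mathcal F$ must be recoverable in a stable way from finitely many of its values. For Hölder stability of order $\alpha<1$ the criterion determines the rate up to a logarithmic factor, and we show that this factor does occur.

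The criterion differs from counting parameters. On a bounded domain, the class of all networks with an analytic activation function has the rate $n^{-1/2}$, without any identifiability or nonsingularity condition. In contrast, a one-parameter family of networks with two rectified linear units on $[0,1]^2$ has no attainable rate.

Several ingredients have known ancestors.

- The criterion is a stable form of sample compression (Littlestone and Warmuth (1986)). Medians were used for uniform reconstruction by Hanneke, Kontorovich and Sadigurschi (2019).
- The link between rates and moduli of continuity goes back to Donoho and Liu (1991).
- The tournament in our estimate follows Le Cam (1973) and Birgé (2006), with sign tests as in Devroye and Lugosi (2001).
- The category argument for necessity resembles the locking sequences of Blum and Blum (1975).
- We use the extension formula of McShane (1934) and, for analytic families, a desingularization argument from Wilkie (1996).

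### 1.1 Notation

The maximum norm on $\mathbb R^k$ is denoted by $\|\cdot\|$. For $z=(z_1,\dots,z_k)\in\mathcal X^k$ we set $f(z)=(f(z_1),\dots,f(z_k))$. We write "mod $\mu$" for "$\mu$-almost everywhere". Relation (1) means

$$\lim_{C\to\infty}\limsup_{n\to\infty}\mathbf P\{\|m_n-m\|_\mu>Cr_n\}=0.$$

Dyadic cubes are half-open and have side length at most one.

A *modulus* is a continuous, strictly increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive and satisfies

$$\omega(ct)\le c\,\omega(t)\quad(c\ge1),\qquad \omega(t)\ge t\quad(0\le t\le1).\tag{2}$$

### 1.2 Outline

Section 2 introduces the criterion and the estimate. The results are stated in Section 3, and Section 4 contains the proofs.

## 2 Definition of the estimate

**Definition.** Let $\omega$ be a modulus. The class $\mathcal F$ is *$\omega$-parametric* if there are $k_j\in\mathbb N$, $L_j\ge1$ and Borel functions

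$$g_j:\mathcal X^{k_j}\times\mathbb R^{k_j}\times\mathcal X\to[-L_j,L_j]\qquad(j\in\mathbb N)$$

with the following two properties.

**(P1)** $|g_j(z,y,x)-g_j(z,y',x)|\le L_j\,\omega(\|y-y'\|)$ for all $j,z,y,y',x$.

**(P2)** For every $f\in\mathcal F$ and every sequence $x_1,x_2,\ldots\in\mathcal X$ there is a $j$ such that, with $z=(x_1,\dots,x_{k_j})$,

$$f(x_i)=g_j(z,f(z),x_i)\quad\text{for all }i\in\mathbb N.$$

For $\omega(t)=t$ we say *Lipschitz parametric*. Boundedness of the $g_j$ is no restriction, since each map may be replaced by its truncations at all integer levels. Subclasses and countable unions of $\omega$-parametric classes are $\omega$-parametric.

Assume that $\mathcal F$ is $\omega$-parametric. If $\omega(t)=t$, set $\delta_n=n^{-1/2}$. Otherwise let $\delta_n$ be the smallest $\delta\in[n^{-1/2},1]$ with

$$n\delta^2\ge\log\frac1{\omega^{-1}(\delta)}.\tag{3}$$

In both cases $\delta_n\to0$. Put $\eta_n=\omega^{-1}(\delta_n)$, so that $\eta_n\le\delta_n$. Enumerate the dyadic cubes of $\mathbb R^d$ as $A_1,A_2,\dots$, and measure the fit of a function $f$ by

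$$\rho_n(f)=\sum_{r=1}^\infty2^{-r}\Big|\frac1n\sum_{i=1}^n1_{A_r}(X_i)\,(Y_i-f(X_i))\Big|.$$

*Candidates.* A candidate is a triple $(j,D,b_0)$ with $j,b_0\in\mathbb N$ and $D$ a dyadic cube in $\mathbb R^{dk_j}$. We fix an enumeration of all candidates. For a given candidate write $k=k_j$ and $L=L_j$, and split the design points into blocks

$$Z_b=(X_{(b-1)k+1},\dots,X_{bk})\qquad(b\in\mathbb N).$$

Let $B_n=\{b\le n/k:Z_b\in D\}$. For $y\in[-L,L]^k$ define

$$G_y(x)=g_j(Z_{b_0},y,x),\qquad H_{b,y}(x)=g_j(Z_b,G_y(Z_b),x).$$

Thus $G_y$ extrapolates the values $y$ from block $b_0$, and $H_{b,y}$ extrapolates $G_y$ again from block $b$. With $\tau_n=2L^2\omega(\delta_n)$, we say that $b$ *confirms* $y$ if

$$\max_{i\le n}|H_{b,y}(X_i)-G_y(X_i)|\le\tau_n.$$

Let $\Gamma_n(q)$ be the set of all grid points $y\in\eta_n\mathbb Z^k\cap[-L,L]^k$ which satisfy $\|G_y(Z_{b_0})-y\|\le\tau_n$ and are confirmed by at least $q|B_n|$ elements of $B_n$.

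*Selection.* A candidate is *accepted* if $b_0k\le n$, $B_n\neq\emptyset$ and $\rho_n(G_y)\le\delta_n^{1/2}$ for some $y\in\Gamma_n(0.9)$. We use the first accepted candidate among the first $n$. If there is none, we set $m_n=0$.

*Tournament.* For $y,y'\in\Gamma_n(0.8)$ let $s_{y,y'}=\operatorname{sgn}(G_{y'}-G_y)$ and

$$d_n(y,y')=\frac1n\sum_{i=1}^n|G_y(X_i)-G_{y'}(X_i)|,$$

$$T_n(y,y')=\frac1n\sum_{i=1}^ns_{y,y'}(X_i)\Big(Y_i-\frac{G_y(X_i)+G_{y'}(X_i)}2\Big).$$

Let $\hat y$ be the lexicographically first minimizer over $\Gamma_n(0.8)$ of

$$\Lambda_n(y)=\max\{d_n(y,y'):y'\in\Gamma_n(0.8),\ T_n(y,y')\ge0\}.$$

*Extrapolation.* The estimate is the lower median

$$m_n(x)=\operatorname{median}\{H_{b,\hat y}(x):b\in B_n\}.\tag{4}$$

All choices are made from finite sets, so $m_n$ is Borel measurable.

## 3 Main results

By the *discrete Gaussian model* we mean the distributions for which $\mu$ is concentrated on a countable set, $m\in\mathcal F$, and $Y-m(X)$ is standard normal and independent of $X$. A rate is attainable in this model if (1) is required for these distributions only.

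**Theorem 1.** *Let $\mathcal F$ be a class of bounded Borel functions on $\mathcal X$ and let $\omega$ be a modulus.*

**a)** *If $\mathcal F$ is $\omega$-parametric, then the estimate (4) satisfies*

$$\|m_n-m\|_\mu=O_{\mathbf P}(\omega(\delta_n))$$

*for every distribution of $(X,Y)$ with $m\in\mathcal F$ and $\mathbf EY^2<\infty$.*

**b)** *The rate $\omega(n^{-1/2})$ is attainable in the discrete Gaussian model if and only if $\mathcal F$ is $\omega$-parametric.*

**Corollary 1.** *Let $\mathcal F$ be a class of bounded Borel functions on $\mathcal X$.*

**a)** *$\mathcal F$ has an attainable rate if and only if it is $\omega$-parametric for some modulus $\omega$.*

**b)** *The rate $n^{-1/2}$ is attainable if and only if $\mathcal F$ is Lipschitz parametric.*

**c)** *Let $0<\alpha<1$. If $n^{-\alpha/2}$ is attainable, then $\mathcal F$ is $t^\alpha$-parametric. If $\mathcal F$ is $t^\alpha$-parametric, then $(\log n/n)^{\alpha/2}$ is attainable.*

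The logarithm in part c) cannot be removed. Hence discrete designs determine whether $n^{-1/2}$ is attainable, but for slower polynomial rates a continuous design can be strictly harder.

**Theorem 2.** *For every $0<\alpha<1$ there are a $t^\alpha$-parametric class $\mathcal F$ on $[0,1]$ and $c>0$ with the following property. If $X$ is uniformly distributed and the errors are standard normal and independent of $X$, then for every sequence of estimates there is an $m\in\mathcal F$ with*

$$\limsup_{n\to\infty}\mathbf P\big\{\|m_n-m\|_\mu\ge c\,(\log n/n)^{\alpha/2}\big\}\ge\frac12.$$

Next we apply the criterion. Call $\{f_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^p$ open, an *analytic family* if

- each $f_\theta$ is a bounded Borel function on $\mathcal X$,
- $\theta\mapsto f_\theta(x)$ is real analytic for every $x$, and
- $\nabla_\theta f_\theta(x)$ is bounded on $U\times\mathcal X$ for every compact $U\subseteq\Theta$.

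**Theorem 3.** *Every countable union of analytic families is Lipschitz parametric, and hence has the attainable rate $n^{-1/2}$. In particular, if $\mathcal X$ is bounded, this holds for the class of all feedforward networks, of arbitrary finite depth and width, with a given real analytic activation function $\mathbb R\to\mathbb R$.*

**Theorem 4.**

**a)** *Let $\mathcal F$ be a convex class of bounded Borel functions which is closed under uniform convergence. If its linear span has finite dimension, then $n^{-1/2}$ is attainable. Otherwise no rate is attainable.*

**b)** *No rate is attainable for the functions*

$$f_\theta(u,v)=(\theta-u)_+-(\theta-v)_+,\qquad\theta\in[0,1],$$

*on $\mathcal X=[0,1]^2$.*

**c)** *Let $0<\alpha<1$ and $\mathcal X=[0,1]$. For the functions $f_\theta(x)=|x-\theta|^\alpha$, $\theta\in[0,1]$, the rate $(\log n/n)^{\alpha/2}$ is attainable, and $n^{-\gamma}$ is not attainable for any $\gamma>\alpha/2$.*

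**Remark 1.** The proof of Theorem 1 a) also bounds $\max_{i\le n}|m_n(X_i)-m(X_i)|$. Let $\hat X_n$ maximize $m_n$ over $X_1,\dots,X_n$. Under the assumptions of Theorem 1 a), both $m_n(\hat X_n)$ and $m(\hat X_n)$ are then within $O_{\mathbf P}(\omega(\delta_n))$ of $\max_{i\le n}m(X_i)$. If $\mu$ is known, the essential supremum of $m_n$ estimates that of $m$ at the same rate.

**Remark 2.** Analyticity in Theorem 3 cannot be replaced by infinite differentiability. Let $\psi$ be a $C^\infty$ function with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. The proof of Theorem 4 b) applies without change to the $C^\infty$ family

$$f_\theta(u,v)=e^{-1/(v-u)^2}\,\psi\Big(\frac{\theta-u}{v-u}\Big),\qquad f_\theta(u,u)=0.$$

**Remark 3.** Our rates are not uniform over $\mathcal F$ or over $\mu$. Heinrich and Kahn (2018) discuss the same distinction for finite mixtures. The search in Section 2 is exponential in $k_j$, and we make no claim of computational efficiency.

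## 4 Proofs

**Proof of Theorem 1. a)** Fix the distribution of $(X,Y)$, with $m\in\mathcal F$.

*Step 1: Properties of the design.* Let $E_j$ be the Borel set of all $z\in\mathcal X^{k_j}$ such that $m(x)=g_j(z,m(z),x)$ for $\mu$-almost all $x$ and for $x=z_1,\dots,z_{k_j}$. Given a candidate, call $b$ *good* if $Z_b\in E_j$, and put

$$H_b=g_j(Z_b,m(Z_b),\cdot),\qquad e_{b,s}=\max_{(b-1)k<i\le(b+s)k}|H_b(X_i)-m(X_i)|.$$

If $\mathbf P\{Z_1\in D\}>0$, let $\pi=\mathbf P\{Z_1\in E_j|Z_1\in D\}$. Call the candidate *valid* if $\mathbf P\{Z_1\in D\}>0$, $\pi\ge0.9$ and $b_0$ is good.

With probability one, the following statements hold for all candidates.

**(D1)** $b$ is good if and only if $H_b(X_i)=m(X_i)$ for all $i\in\mathbb N$.

**(D2)** If $\mathbf P\{Z_1\in D\}=0$, then $B_n=\emptyset$ for all $n$. Otherwise $|B_n|/n$ has a positive limit, and the proportion of good $b$ in $B_n$ tends to $\pi$. In the latter case, for $s\in\mathbb N$ and rational $\epsilon>0$, the proportion of $b\in B_n$ with $e_{b,s}\le\epsilon$ tends to $\mathbf P\{e_{1,s}\le\epsilon|Z_1\in D\}$.

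**(D3)** For all $y\in[-L,L]^k$ and all $r$,

$$\frac1n\sum_{i=1}^n1_{A_r}(X_i)(G_y-m)(X_i)\to\int_{A_r}(G_y-m)\,d\mu.$$

If $G_y=m$ mod $\mu$, then $G_y(X_i)=m(X_i)$ for all indices $i$ outside block $b_0$.

**(D4)** $\sigma^2:=\sup_nn^{-1}\sum_{i=1}^n\mathbf{Var}\{Y_i|X_i\}<\infty$.

Indeed, (D1) follows by conditioning on $Z_b$, and (D2) and (D4) follow from the ergodic theorem. For (D3), condition on $Z_{b_0}$. Both assertions then hold almost surely on countable dense subsets of $[-L,L]^k$ and of $\{y\in[-L,L]^k:G_y=m\text{ mod }\mu\}$, respectively. They extend to all $y$ by (P1).

By (P2), applied to the sequence $X_1,X_2,\dots$, and by (D1), there is a $j$ with $\mathbf P\{Z_1\in E_j\}>0$. The martingale convergence theorem gives a dyadic cube $D$ with $\pi>0.9$, and almost surely some block lies in $E_j$. Hence, almost surely,

**(D5)** there is a valid candidate with $\pi>0.9$.

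From now on we condition on a design sequence satisfying (D1)–(D5). The constants $c_1,c_2,\dots$ may depend on this sequence and on the candidate. The errors $\xi_i=Y_i-m(X_i)$ are now independent and centered, so

$$\mathbf E\rho_n(m)\le\sigma n^{-1/2}\le\sigma\delta_n.\tag{5}$$

*Step 2: A valid candidate with $\pi>0.9$ is accepted with probability tending to one.* Consider any valid candidate. Since $b_0$ is good, $m(Z_{b_0})\in[-L,L]^k$. Choose a grid point $y^*=y_n^*$ within distance $\eta_n$ of this vector. By (P1), (D1) and (2), for all $i$ and all good $b$,

$$|G_{y^*}(X_i)-m(X_i)|\le L\delta_n,\qquad|H_{b,y^*}(X_i)-m(X_i)|\le L\omega(L\delta_n)\le L^2\omega(\delta_n).\tag{6}$$

So every good $b$ confirms $y^*$, and $\|G_{y^*}(Z_{b_0})-y^*\|\le L\delta_n+\eta_n\le\tau_n$. By (D2), $y^*\in\Gamma_n(0.8)$ for large $n$. If $\pi>0.9$, then also $y^*\in\Gamma_n(0.9)$ for large $n$. Finally, $\rho_n(G_{y^*})\le\rho_n(m)+L\delta_n$, and (5) gives the assertion.

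*Step 3: A candidate which is not valid is accepted with probability tending to zero.* By (D2) we may assume $\mathbf P\{Z_1\in D\}>0$. Acceptance together with $\rho_n(m)\le\delta_n^{1/2}$ implies that $B_n\ne\emptyset$ and that some $y_n\in\Gamma_n(0.9)$ satisfies

$$\sum_r2^{-r}\Big|\frac1n\sum_{i=1}^n1_{A_r}(X_i)(G_{y_n}-m)(X_i)\Big|\le2\delta_n^{1/2}.$$

This condition involves only the design. In view of (5), it suffices to show that a candidate for which it holds infinitely often is valid.

Pass to a subsequence along which $y_n\to y^\circ$. Then $G_{y_n}\to G_{y^\circ}$ uniformly. By (D3), $G_{y^\circ}-m$ has integral zero over every dyadic cube, so $G_{y^\circ}=m$ mod $\mu$. The definition of $\Gamma_n$ also gives $G_{y^\circ}(Z_{b_0})=y^\circ$.

By the second part of (D3), $H_{b,y^\circ}=H_b$ for $b\ne b_0$. Hence every $b\neq b_0$ which confirms $y_n$ satisfies

$$\max_{i\le n}|H_b(X_i)-G_{y^\circ}(X_i)|\le\epsilon_n,\tag{7}$$

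where

$$\epsilon_n=\tau_n+L\omega(\|y_n-y^\circ\|)+L\omega\big(L\omega(\|y_n-y^\circ\|)\big)\to0.$$

Fix $s$. If in addition $b_0<b\le n/k-s$, then (7) and (D3) give $e_{b,s}\le\epsilon_n$. So (D2) yields $\mathbf P\{e_{1,s}\le\epsilon|Z_1\in D\}\ge0.9$ for every rational $\epsilon>0$. Letting $s\to\infty$ and $\epsilon\to0$, and using (D1), we obtain $\pi\ge0.9$.

Consequently, for large $n$ in the subsequence, some $b\ne b_0$ is good and confirms $y_n$. For this $b$ we have $H_b(Z_{b_0})=m(Z_{b_0})$, and (7) gives $\|m(Z_{b_0})-G_{y^\circ}(Z_{b_0})\|\le\epsilon_n$. Therefore

$$y^\circ=G_{y^\circ}(Z_{b_0})=m(Z_{b_0}).$$

Together with $G_{y^\circ}=m$ mod $\mu$, this shows that $b_0$ is good. The candidate is valid.

*Step 4: The tournament.* Fix a valid candidate and let $y^*$ be as in Step 2. We show

$$d_n(\hat y,y^*)=O_{\mathbf P}(\delta_n).\tag{8}$$

For $\nu\in\mathbb N$ let $S_\nu=\{y\in\Gamma_n(0.8):d_n(y,y^*)\le2^\nu\delta_n\}$. This set depends only on the design. We claim that for large $n$ and all $\nu$,

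$$\log(2|S_\nu|)\le c_1\nu\,n\delta_n^2.\tag{9}$$

If $\delta_n$ is defined by (3), this follows from $|S_\nu|\le(3L/\eta_n)^k$ and $n\delta_n^2\ge1$.

Now let $\omega(t)=t$, so that $\eta_n=\delta_n=n^{-1/2}$. For $y\in S_\nu$, at least $0.6|B_n|$ elements of $B_n$ confirm both $y$ and $y^*$. Since

$$\sum_{b\in B_n}\|G_y(Z_b)-G_{y^*}(Z_b)\|\le n\,d_n(y,y^*),$$

one of them satisfies $\|G_y(Z_b)-G_{y^*}(Z_b)\|\le c_22^\nu\delta_n$. For this $b$,

$$\|y-y^*\|\le4\tau_n+\|H_{b,y}(Z_{b_0})-H_{b,y^*}(Z_{b_0})\|\le8L^2\delta_n+Lc_22^\nu\delta_n\le c_32^\nu\eta_n.$$

Thus $|S_\nu|\le(2c_32^\nu+1)^k$, and (9) holds in this case as well.

Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbf E\max_{y\in S_\nu}\Big|\frac1n\sum_{i=1}^ns_{y^*,y}(X_i)\xi_i\Big|\le2\sigma\sqrt{\frac{2\log(2|S_\nu|)}n}\le c_4\sqrt\nu\,\delta_n.\tag{10}$$

By (6),

$$T_n(y^*,y)\le\frac1n\sum_{i=1}^ns_{y^*,y}(X_i)\xi_i+L\delta_n-\frac12d_n(y^*,y).$$

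Let $2^\nu\ge8L$. If some $y\in S_\nu$ with $d_n(y^*,y)>2^{\nu-1}\delta_n$ has $T_n(y^*,y)\ge0$, then the maximum in (10) is at least $2^{\nu-3}\delta_n$. By Markov's inequality this has probability at most $8c_4\sqrt\nu\,2^{-\nu}$. These bounds are summable in $\nu$, so $\Lambda_n(y^*)=O_{\mathbf P}(\delta_n)$.

Since $T_n$ is antisymmetric, $T_n(y^*,\hat y)\ge0$ or $T_n(\hat y,y^*)\ge0$. In either case

$$d_n(\hat y,y^*)\le\max\{\Lambda_n(y^*),\Lambda_n(\hat y)\}=\Lambda_n(y^*),$$

which proves (8).

*Step 5: The median.* For a valid candidate, (6) and (8) give

$$u_n:=\frac1n\sum_{i=1}^n|G_{\hat y}(X_i)-m(X_i)|=O_{\mathbf P}(\delta_n).$$

At most $0.1|B_n|$ elements of $B_n$ have $\|G_{\hat y}(Z_b)-m(Z_b)\|>10nu_n/|B_n|$. For large $n$, at least $0.8|B_n|$ elements are good. Hence more than half of all $b\in B_n$ satisfy

$$|H_{b,\hat y}(x)-m(x)|\le L\,\omega(10nu_n/|B_n|)$$

for $\mu$-almost all $x$ and for $x=X_1,X_2,\dots$. The median satisfies the same bound. By (2) and (D2), this bound is $O_{\mathbf P}(\omega(\delta_n))$.

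By Steps 2 and 3, with probability tending to one the selected candidate is valid and comes no later than the first candidate as in (D5). There are only finitely many such candidates. So the assertion holds conditionally on almost every design sequence. Fatou's lemma and dominated convergence remove the conditioning.

**b)** Put $r_n=\omega(n^{-1/2})\ge n^{-1/2}$.

*Sufficiency.* For $k=k_j\le n$, let $\bar y\in\mathbb R^k$ have as its $l$-th component the average of those $Y_i$, $i\le n$, with $X_i=X_l$. Put $\bar G_j=g_j(Z_1,\bar y,\cdot)$. As the estimate take the first $\bar G_j$, $j\le n$, with $\rho_n(\bar G_j)\le r_n^{1/2}$, and zero if there is none.

Condition on the design. Each $X_l$ is an atom of $\mu$, so $\|\bar y-m(Z_1)\|=O_{\mathbf P}(n^{-1/2})$. Hence $\bar G_j$ differs uniformly by $O_{\mathbf P}(r_n)$ from $g_j(Z_1,m(Z_1),\cdot)$. If the latter function equals $m$ mod $\mu$, then $\rho_n(\bar G_j)=O_{\mathbf P}(r_n)$. Otherwise $\rho_n(\bar G_j)$ tends in probability to a positive number.

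The design sequence visits every atom, so by (P2) the first case occurs for some $j$. The least such $j$ is selected with probability tending to one, and the assertion follows.

*Necessity.* Let $(m_n)$ attain the rate $r_n$ in the discrete Gaussian model. Fix $f\in\mathcal F$ and a sequence $(x_i)$. Let $\Delta$ be the set of probability vectors $p=(p_1,p_2,\dots)$, which is complete in the $\ell_1$ metric. Write $\mathbf P_p$ for the model with regression function $f$ and with design putting weight $p_i$ on $x_i$. For $C\in\mathbb N$ let

$$\Delta_C=\Big\{p\in\Delta:\ \mathbf P_p\{|m_n(x_i)-f(x_i)|>Cr_n\}\le\tfrac14\ \text{ for all }i\in\mathbb N\text{ and all }n\ge C\Big\}.$$

The law of $\mathcal D_n$ depends continuously on $p$ in total variation, so $\Delta_C$ is closed. These sets increase with $C$. By assumption their union contains $\{p:p_i>0\text{ for all }i\}$, which is a dense $G_\delta$ subset of $\Delta$.

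By Baire's theorem some $\Delta_C$ has an interior point. It therefore contains a rational vector $p$ supported on a finite set $\{1,\dots,k\}$. We may take $C\ge1+\sup|f|$. The point is that this finitely supported design controls the estimate at *all* $x_i$.

To each of the countably many triples $(k,p,C)$ we now attach a map $g$ which depends neither on $f$ nor on $(x_i)$. For $z\in\mathcal X^k$ and $v\in\mathbb R^k$, let $Q^l_{z,v}$ be the law of $l$ independent copies of $(z_I,v_I+N)$, where $I$ has distribution $p$ and $N$ is standard normal and independent of $I$. By Pinsker's inequality,

$$\sup_A|Q^l_{z,v}(A)-Q^l_{z,v'}(A)|\le\tfrac12\sqrt l\,\|v-v'\|.\tag{11}$$

For $n\ge C$ let $W_n(z,x)$ be the set of all $(v,t)\in\mathbb R^k\times[-C,C]$ such that

$$Q^l_{z,v}\{|m_l(x)-t|>2Cr_l\}\le\tfrac13\qquad(l=C,\dots,n).$$

With $K=12C^{3/2}$, any two elements $(v,t)$ and $(v',t')$ of $W_n(z,x)$ satisfy

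$$|t-t'|\le K\omega(\|v-v'\|)+4Cr_n.\tag{12}$$

To see this, let $u=\|v-v'\|$. If $u>1/(2\sqrt C)$, then (12) follows from $|t-t'|\le2C$ and (2). Otherwise put $l=\min\{n,\lfloor1/(4u^2)\rfloor\}\ge C$, with $l=n$ if $u=0$. By (11), the events $\{|m_l(x)-t|\le2Cr_l\}$ and $\{|m_l(x)-t'|\le2Cr_l\}$ have $Q^l_{z,v}$-probabilities at least $2/3$ and $5/12$. So they intersect, and $|t-t'|\le4Cr_l$. Since $r_l\le\max\{r_n,\omega(\sqrt8u)\}\le r_n+3\omega(u)$, we obtain (12).

Define, with $\inf\emptyset=\infty$,

$$g(z,y,x)=\limsup_{n\to\infty}\ \min\Big\{C,\ \inf_{(v,t)\in W_n(z,x)\cap\mathbb Q^{k+1}}\big(t+K\omega(\|y-v\|)\big)\Big\}.$$

This function is Borel and bounded by $C$. By subadditivity of $\omega$ it satisfies (P1) with constant $K$.

Finally, return to $f$, $(x_i)$ and their triple $(k,p,C)$, and let $z=(x_1,\dots,x_k)$. Since $p\in\Delta_C$, (11) shows that $W_n(z,x_i)$ contains a neighborhood of $(f(z),f(x_i))$. Hence the infimum above, at $y=f(z)$ and $x=x_i$, is at most $f(x_i)$. By (12) it is at least $f(x_i)-4Cr_n$. Thus $g(z,f(z),x_i)=f(x_i)$ for all $i$, which is (P2). □

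**Proof of Corollary 1.** Parts b) and c) follow from Theorem 1, because (3) gives $\delta_n=O((\log n/n)^{1/2})$ for $\omega(t)=t^\alpha$, $\alpha<1$.

Sufficiency in a) follows from $\omega(\delta_n)\to0$. Conversely, let $r_n$ be attainable, and let $\varphi$ be the least concave majorant of

$$t\mapsto\sup\{\min(r_n,1):n^{-1/2}\le t\},\qquad\sup\emptyset=0.$$

Then $\varphi(0+)=0$, and $\omega(t)=(t+\varphi(t))/(1+\varphi(1))$ is a modulus with $r_n=O(\omega(n^{-1/2}))$. Now apply Theorem 1 b). □

**Proof of Theorem 2.** For integers $N_l\to\infty$ put $a_l=N_l^{-\alpha/(1-\alpha)}$, so that $(a_l/N_l)^\alpha=a_l$. Let $N_l$ grow so fast that

$$a_l\le\frac{a_l^\alpha}4,\qquad\sum_{s>l}a_s^\alpha\le\frac{a_l}{8N_l}.$$

Set $n_l=\lceil(\log N_l)/(8a_l^2)\rceil$, and choose disjoint intervals $I_l\subseteq[0,1]$ of positive lengths at most $1/(l\,n_l)$. Let $R_v:[0,1]\to\{-1,1\}$ be the Rademacher functions. Put $h_{l,0}=0$ and $h_{l,v}=a_l(1+v/N_l)R_v$ for $1\le v\le N_l$. The class consists of the functions

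$$f_\theta=u_\theta+\sum_la_l^\alpha1_{\{\theta_l\ne0\}}1_{I_l},\qquad u_\theta=\sum_lh_{l,\theta_l},\qquad\theta\in\prod_l\{0,\dots,N_l\}.$$

Let $\theta$ and $\theta'$ first differ in coordinate $l$. If one of $\theta_l,\theta_l'$ is zero, then $|u_\theta-u_{\theta'}|\ge a_l/2$ and $|f_\theta-f_{\theta'}|\le2a_l^\alpha$ everywhere. Otherwise $|u_\theta-u_{\theta'}|\ge a_l/(2N_l)$ and $|f_\theta-f_{\theta'}|\le5a_l$ everywhere. In both cases

$$|f_\theta(x)-f_{\theta'}(x)|\le10\,|u_\theta(z)-u_{\theta'}(z)|^\alpha\qquad(x,z\in[0,1]).$$

The difference $e=f_\theta(z)-u_\theta(z)$ takes only countably many values. For each of them define

$$g_e(z,y,x)=\inf_{\theta'}\big\{f_{\theta'}(x)+10|y-e-u_{\theta'}(z)|^\alpha\big\},$$

where $\theta'$ ranges over the countably many sequences which are eventually zero. These maps, truncated, satisfy (P1) and (P2) with $k=1$ and $\omega(t)=t^\alpha$.

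For the lower bound, draw the $\theta_l$ independently, equal to zero with probability $1/2$ and otherwise uniform on $\{1,\dots,N_l\}$. Fix all coordinates except the $l$-th. We compare the laws of $\mathcal D_{n_l}$ given $\theta_l=0$ and given $\theta_l\ne0$.

Dropping the term on $I_l$ changes the second law by at most $1/l$ in total variation. After this, the second moment of the likelihood ratio is

$$\frac1{N_l^2}\sum_{v,v'=1}^{N_l}\Big(\int_0^1e^{h_{l,v}h_{l,v'}}dx\Big)^{n_l}\le\frac{e^{4n_la_l^2}}{N_l}+\cosh(4a_l^2)^{n_l}\to1.$$

So the total variation distance of the two laws tends to zero, uniformly in the other coordinates. On the other hand, the corresponding regression functions differ on $I_l$ by at least $a_l^\alpha-2a_l\ge a_l^\alpha/2$. Therefore the average over $\theta$ of

$$\mathbf P_\theta\{\|m_{n_l}-f_\theta\|_\mu\ge a_l^\alpha/4\}$$

is at least $1/2-o(1)$. By Fatou's lemma, the upper limit of these probabilities is at least $1/2$ for some $\theta$. Since $\log n_l$ is of order $\log N_l$, the number $a_l^2$ is of order $(\log n_l)/n_l$. □

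**Proof of Theorem 3.** It suffices to treat one analytic family. Fix $\theta^*\in\Theta$ and a sequence $(x_i)$, and write $\phi_i(\theta)=f_\theta(x_i)$. Let $\mathcal A$ be the ring of polynomials, with integer coefficients, in the $\phi_i$ and their partial derivatives of all orders. Let $\mathcal I=\{h\in\mathcal A:h(\theta^*)=0\}$.

Choose $h_1,\dots,h_s\in\mathcal I$ with linearly independent gradients at $\theta^*$, where $s\ge0$ is maximal. After renumbering the coordinates,

$$J=\det\frac{\partial(h_1,\dots,h_s)}{\partial(\theta_1,\dots,\theta_s)}$$

does not vanish near $\theta^*$ (with $J=1$ if $s=0$). There the set $\{h_1=\dots=h_s=0\}$ is the graph $M$ of an analytic map over a ball in the coordinates $\theta_{s+1},\dots,\theta_p$.

We claim that every $h\in\mathcal I$ vanishes on $M$. This is clear if $s=p$. For $l>s$ put

$$V_lh=\det\frac{\partial(h_1,\dots,h_s,h)}{\partial(\theta_1,\dots,\theta_s,\theta_l)}\in\mathcal A.$$

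By maximality of $s$ we have $V_lh\in\mathcal I$. On $M$ we have $\partial(h|_M)/\partial\theta_l=V_lh/J$. Induction on the order, simultaneously for all $h\in\mathcal I$, shows that all derivatives of $h|_M$ vanish at $\theta^*$. The claim follows by analyticity.

Next choose $i_1,\dots,i_q$, with $q\ge0$ maximal, such that $h_1,\dots,h_s,\phi_{i_1},\dots,\phi_{i_q}$ have linearly independent gradients at $\theta^*$. Append $p-s-q$ coordinate functions to obtain a map $\Phi:\Theta\to\mathbb R^p$ with invertible Jacobian at $\theta^*$. Take a neighborhood $\Theta_0$ of $\theta^*$ which $\Phi$ maps diffeomorphically onto an open box, and in which $\{h_1=\dots=h_s=0\}\subseteq M$.

For every $i$, all minors of order $s+q+1$ of the Jacobian of $(h_1,\dots,h_s,\phi_{i_1},\dots,\phi_{i_q},\phi_i)$ belong to $\mathcal I$. So they vanish on $M$. Hence on $M\cap\Theta_0$ the gradient of $\phi_i$ lies in the span of the gradients of the first $s+q$ components of $\Phi$. It follows that every $\phi_i$ is constant on the connected set of all $\theta\in\Theta_0$ for which these $s+q$ components agree with those at $\theta^*$.

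In this set choose $\theta'$ such that the remaining components of $\Phi(\theta')$ form a rational vector $w$. Then $f_{\theta'}(x_i)=f_{\theta^*}(x_i)$ for all $i$, and

$$\Phi(\theta')=\big(0,\dots,0,f_{\theta^*}(x_{i_1}),\dots,f_{\theta^*}(x_{i_q}),w\big).$$

The Jacobian at $\theta'$ is invertible, and $\nabla_\theta f$ is locally bounded uniformly in $x$. So there are a compact rational box $U\subseteq\Theta_0$ with $\theta'$ in its interior and an integer $K$ such that

$$|f_\theta(x)-f_{\theta'}(x)|\le K\|\Phi(\theta)-\Phi(\theta')\|\qquad(\theta\in U,\ x\in\mathcal X).\tag{13}$$

The map $\Phi$ is given by one of countably many formal expressions in finitely many points $x_1,\dots,x_k$. Write $\Phi_z$ for the same expression evaluated at $z\in\mathcal X^k$. Then $\Phi_z(\theta)$ is Borel in $z$, because derivatives in $\theta$ are limits of difference quotients. Define

$$g(z,y,x)=\inf_{\theta\in U\cap\mathbb Q^p}\Big\{f_\theta(x)+K\big\|\Phi_z(\theta)-(0,\dots,0,y_{i_1},\dots,y_{i_q},w)\big\|\Big\}.$$

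Only countably many such maps arise. Each is finite, Borel, and Lipschitz in $y$ with constant $K$. For $z=(x_1,\dots,x_k)$, (13) gives

$$g(z,f_{\theta^*}(z),x_i)=f_{\theta'}(x_i)=f_{\theta^*}(x_i)\qquad(i\in\mathbb N).$$

After truncation, (P1) and (P2) hold.

A network of fixed architecture with an analytic activation function is jointly analytic in its weights and its input. On a bounded $\mathcal X$ it therefore forms an analytic family, and there are countably many architectures. □

**Proof of Theorem 4.** Suppose that a family $(f_\theta)$ is $\omega$-parametric, and fix a sequence $(x_i)$. Let $\Theta_j$ be the set of parameters for which (P2) holds with index $j$. These sets cover the parameter space. They are closed if $f_\theta(x)$ is continuous in $\theta$ for every $x$. By (P1),

$$\sup_i|f_\theta(x_i)-f_{\theta'}(x_i)|\le L_j\,\omega\Big(\max_{i\le k_j}|f_\theta(x_i)-f_{\theta'}(x_i)|\Big)\qquad(\theta,\theta'\in\Theta_j).\tag{14}$$

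**a)** A finite-dimensional space of bounded Borel functions is an analytic family, so the first assertion follows from Theorem 3.

In the other case, choose $f_0,f_1,\ldots\in\mathcal F$ such that the functions $h_l=f_l-f_0$ are linearly independent. Choose a sequence $(x_i)$ on which they remain linearly independent. For sufficiently small $c_l>0$, the functions

$$f_\theta=f_0+\sum_lc_l\theta_lh_l,\qquad\theta\in[0,1]^{\mathbb N},$$

belong to $\mathcal F$ and depend continuously on $\theta$.

If a rate were attainable, Corollary 1 a) and Baire's theorem would give a $\Theta_j$ with an interior point. Varying $k_j+1$ coordinates near this point, we find two functions which agree at $x_1,\dots,x_{k_j}$ but not on the whole sequence. This contradicts (14).

**b)** Let $x_i=(u_i,v_i)$, $i\in\mathbb N$, list the endpoints of the open intervals removed in the construction of the Cantor set. For $\theta$ in the Cantor set, $f_\theta(x_i)=0$ if $\theta\le u_i$, and $f_\theta(x_i)=v_i-u_i>0$ if $\theta\ge v_i$. So $(f_\theta(x_i))_{i\le k_j}$ takes only finitely many values, whereas the whole sequence $(f_\theta(x_i))_i$ determines $\theta$.

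If the family were $\omega$-parametric, (14) would show that each $\Theta_j$ contains only finitely many points of the Cantor set. This is impossible, and Corollary 1 a) gives the assertion.

**c)** We have $\theta=x_1\pm f_\theta(x_1)^{1/\alpha}$. The map $y\mapsto y^{1/\alpha}$ is Lipschitz on $[0,1]$, and $|f_\theta-f_{\theta'}|\le|\theta-\theta'|^\alpha$. Truncating $y$ and the resulting value of $\theta$ to $[0,1]$, we obtain two maps $g_\pm$ which show that the class is $t^\alpha$-parametric. Corollary 1 c) gives the upper bound.

For the lower bound we may assume $\alpha/2<\gamma\le1/2$. If $n^{-\gamma}$ were attainable, the class would be $t^{2\gamma}$-parametric by Theorem 1 b). Let $(x_i)$ enumerate the rationals in $[0,1]$. By Baire's theorem some $\Theta_j$ contains an interval, which we may take at positive distance from $x_1,\dots,x_{k_j}$.

For $\theta,\theta'$ in this interval, the left-hand side of (14) is at least $|\theta-\theta'|^\alpha$. The right-hand side is at most a constant times $|\theta-\theta'|^{2\gamma}$. Letting $\theta'\to\theta$ gives a contradiction. □
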